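# Ring Breakup under Weak Anisotropy in the Trapped Gaussian Core Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles with Gaussian repulsion in an isotropic planar harmonic trap settle on rings. We ask whether a ring survives when the two trap stiffnesses are changed from $\kappa$ to $\kappa\pm\varepsilon$, and we prove that it does not. For every small $\varepsilon>0$, the minimizer of the mean-field energy consists of finitely many atoms, and their number lies between two constant multiples of $\varepsilon^{-1/2}$. This holds for every $\kappa\in(\kappa_*,2)$, with $\kappa_*\approx0.34$, where the isotropic minimizer is one ring. It also holds for all but countably many $\kappa\in[1/4,\kappa_*)$, where the ring surrounds a central atom. No finite order of perturbation theory detects the breakup: we construct an unbroken ring whose Wasserstein-gradient norm and excess energy are at most $\varepsilon^{c/\sqrt\varepsilon}$. The proof continues the equilibrium equations to complex points at distance $\varepsilon^{-1/2}$ and shows that the resulting free-boundary problem has no entire solution.

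## 1. Introduction

The Gaussian core model describes soft macromolecules by a bounded pair repulsion [1]. We consider its mean-field energy in a planar harmonic trap,
$$
\mathcal F_\varepsilon(\rho)=\int V_\varepsilon\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y),\qquad \rho\in\mathcal P_2(\mathbb R^2),
$$
where
$$
W(x)=e^{-|x|^2},\qquad V_\varepsilon(x)=\frac{\kappa+\varepsilon}2x_1^2+\frac{\kappa-\varepsilon}2x_2^2,\qquad 0\le\varepsilon<\kappa .
$$
Wan, Gao, Duan, and Sun [2] minimize the particle version of $\mathcal F_0$ with a Wasserstein trust-region method and observe sharp rings. At $\kappa=0.32$ they find one ring with a small central cluster, and they compare it with the best measure of that form. A physical trap is never exactly isotropic. This paper determines what becomes of such a ring when $\varepsilon$ is small and positive.

General results on the support of minimizers do not decide the question. Singular repulsion forces the support to have positive dimension [3]. For repulsive–attractive kernels that behave like $-|x|^s$ at the origin with $s>2$, global minimizers have finite support [4]. The Gaussian has the borderline exponent $s=2$, at which rings and shells do occur [5, 6]. For Coulomb and Riesz kernels with quadratic confinement, moderate anisotropy of the kernel typically just deforms the support from a ball to an ellipsoid [7, 8].

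The closest results come from information theory, where analyticity has been used to prove discreteness since the work of Smith [9]. Dytso, Barletta, and Kramer [10] consider a planar Gaussian channel whose input is confined to a small noncircular ellipse. They show that the optimal input is discrete and lies on the boundary. There the curve carrying the measure is prescribed by the constraint. Sharp counts of atoms are known for the scalar channel at large amplitude, where the law predicted in [11] has recently been proved; see [12]. We know of no earlier finiteness theorem for the anisotropic energy above, and of no count of atoms in terms of a vanishing anisotropy.

The difficulty in a trap is that the curve is free. Its shape and its density are two unknown functions, and equilibrium imposes two conditions on them. These can be solved to every order in $\varepsilon$, so the obstruction lies beyond all orders. Following a general idea of Kruskal and Segur [13], we look for it in a limit problem in the complex domain. Here that problem is a nonlocal free-boundary problem, which we analyze by growth estimates without solving it.

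We obtain three results, for the range of $\kappa$ specified in Theorem 2.3.

- **Breakup with a sharp exponent.** For every small $\varepsilon>0$, the minimizer has between $c\varepsilon^{-1/2}$ and $C\varepsilon^{-1/2}$ support points.
- **An almost stationary ring.** There is an unbroken analytic ring whose gradient norm and excess energy are smaller than every power of $\varepsilon$. A stopping test with tolerance polynomial in $\varepsilon$ accepts it.
- **No stationary ring nearby.** In the one-ring regime, every stationary measure that is $W_\infty$-close to the isotropic ring has finite support.

Section 2 identifies the isotropic minimizer and states the main theorem. Section 3 constructs the almost stationary ring and proves the lower bound. Section 4 analyzes the limit problem, and Section 5 deduces the upper bound. Section 6 lists open questions. Appendix A verifies a nondegeneracy assumption.

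## 2. Ground states of the trapped Gaussian core model

### 2.1. Problem

Identify $\mathbb R^2$ with $\mathbb C$ and put $k=\kappa/2$, so that $V_\varepsilon(z)=k|z|^2+\frac\varepsilon4(z^2+\bar z^2)$. For a finite signed measure $\varsigma$, expanding the exponential gives
$$
\|\varsigma\|_W^2:=\iint W(z-p)\,d\varsigma(z)\,d\varsigma(p)=\sum_{i,j\ge0}\frac1{i!\,j!}\Big|\int\bar p^{\,i}p^je^{-|p|^2}d\varsigma(p)\Big|^2. \tag{2.1}
$$
This is positive for $\varsigma\ne0$, because $W$ has a positive Fourier transform. If $u=V_\varepsilon+W*\rho-\ell$ for a constant $\ell$, then
$$
\mathcal F_\varepsilon(\rho')-\mathcal F_\varepsilon(\rho)=\int u\,d(\rho'-\rho)+\tfrac12\|\rho'-\rho\|_W^2. \tag{2.2}
$$
By coercivity and strict convexity, $\mathcal F_\varepsilon$ has a unique minimizer $\rho_\varepsilon$, the **ground state**. It is invariant under $z\mapsto-z$. It is characterized by the existence of $\ell$ such that $u\ge0$ everywhere and $u=0$ on the support. We study
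$$
K_\varepsilon:=\#\operatorname{supp}\rho_\varepsilon\in\{1,2,\dots,\infty\}.
$$
As in [2], a measure is *stationary* if its Wasserstein gradient $\nabla u$ vanishes on its support.

### 2.2. Preliminaries

We write $D_t$ for the open disc of radius $t$ about the origin. Positive constants $c,C$ may depend on $\kappa$ but not on $\varepsilon$.

For compactly supported $\rho$, we have $e^{|z|^2}u(z)=F(z,\bar z)$, where $F$ is the entire function
$$
F(z,\eta)=m+L(z,\eta)-\Big(\ell-kz\eta-\frac\varepsilon4(z^2+\eta^2)\Big)e^{z\eta}, \tag{2.3}
$$
with
$$
m=\rho(\{0\}),\qquad L(z,\eta)=\int_{p\ne0}e^{z\bar p+\eta p-|p|^2}d\rho(p).
$$
A subscript $\varepsilon$ marks these objects for the ground state. Reflection symmetry gives $F_\varepsilon(z,\eta)=F_\varepsilon(\eta,z)$.

For $0<r\le1$, set
$$
\phi_j(Q)=\sum_{n\ge0}\frac{j!\,(rQ)^n}{(j+n)!\,n!},\qquad \phi=\phi_0,\qquad \omega=2\sqrt{rQ},\qquad \sigma=\operatorname{Re}\omega\ge0 .
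$$
In terms of modified Bessel functions, $\phi=I_0(\omega)$, $\phi'=2rI_1(\omega)/\omega$, and $\phi''=4r^2I_2(\omega)/\omega^2$. We use the standard facts [14]
$$
|I_j(\omega)|\le C_j\min(|\omega|^j,|\omega|^{-1/2})e^\sigma,\qquad \frac d{dx}\big(x^jI_j(\omega x)\big)=\omega x^jI_{j-1}(\omega x). \tag{2.4}
$$
Call $Q$ *regular* if $\sigma\ge1$ or $|\omega|\in\pi(\mathbb N+\frac34)$. For $\pm\operatorname{Im}\omega\ge0$ one has $\sqrt{2\pi\omega}\,I_1(\omega)=e^\omega\mp ie^{-\omega}+O(e^\sigma/|\omega|)$. Hence
$$
|\phi'(Q)|\ge c|\omega|^{-3/2}e^\sigma\qquad\text{for large regular }Q. \tag{2.5}
$$

### 2.3. The isotropic trap and the main result

Let $\Delta(r)=(1+r)I_0(2r)-rI_1(2r)-e^r$. Define $m,\mu,k,\ell$ as functions of $r\in(0,1]$ by
$$
\begin{gathered}
m=\frac{\mu\max(\Delta,0)}{e^r-1-r},\qquad m+\mu e^r=1,\\
ke^r=m+\mu\big(I_0(2r)-I_1(2r)\big),\qquad (\ell-kr)e^r=m+\mu I_0(2r),
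\end{gathered} \tag{2.6}
$$
and put $F_0(Q)=m+\mu\phi(Q)-(\ell-kQ)e^Q$.

**Proposition 2.1 (Isotropic ground state).** *The function $\Delta$ has exactly one zero $r_*\approx0.68$ in $(0,1]$, and it is negative on $(0,r_*)$. For $\varepsilon=0$ and $\kappa=2k(r)$, the ground state has mass $m$ at the origin and mass $1-m$ spread uniformly on the circle $|z|^2=r$. Moreover:*

1. *The only positive zero of $F_0$ is $r$, and $F_0'(r)=0<F_0''(r)$.*
2. *If $r<r_*$, then $F_0(0)>0$. If $r\ge r_*$, then $F_0(0)=0<F_0'(0)$.*
3. *The function $2k(r)$ decreases strictly from $2$ to $0.2488\ldots$*

*Proof.* We have $(\Delta/r^2)'=\frac56-\frac7{12}r+\frac{29}{40}r^2+\cdots$, and the remaining negative coefficients have total size less than $0.3$. Thus $\Delta/r^2$ increases on $(0,1]$, from $-\frac12$ to $0.250\ldots$

Equations (2.6) give $F_0(r)=F_0'(r)=0$ and $e^rF_0(0)=m(e^r-1-r)-\mu\Delta\ge0$. For $n\ge1$, the numbers $F_0^{(n)}(0)=\mu r^n/n!-\ell+kn$ form a strictly convex, eventually positive sequence. The Taylor coefficients of $F_0$ therefore change sign at most twice, and Descartes' rule gives (1). If $F_0(0)=0$, two sign changes require $F_0'(0)>0$, which gives (2).

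For the stated measure, $u(z)=e^{-|z|^2}F_0(|z|^2)$ is nonnegative and vanishes on the support. So this measure is the ground state. Uniqueness of the ground state makes the continuous function $k(r)$ injective, and (3) follows by evaluating it at the endpoints. ∎

Set $\kappa_*=2k(r_*)\approx0.34$. At $\kappa=0.32$ the proposition gives $r\approx0.75$ and $m\approx0.035$. Thus the measure optimized in [2, Section 4.2] is the minimizer among all probability measures.

**Assumption 2.2 (Nondegenerate ring).** The stiffness is $\kappa=2k(r)$ with $r\in(0,1)\setminus\{r_*\}$, and $r$ is the only multiple zero of $F_0$ in $\mathbb C$.

**Theorem 2.3 (Ring breakup).** *Assumption 2.2 holds for every $\kappa\in(\kappa_*,2)$ and for all but countably many $\kappa\in[\frac14,\kappa_*)$. Whenever it holds, the following statements are true for all sufficiently small $\varepsilon>0$.*

1. *The ground state has finite support, and $c\,\varepsilon^{-1/2}\le K_\varepsilon\le C\varepsilon^{-1/2}$.*
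2. *There is a probability measure $\tilde\rho$, consisting of a positive analytic density on an analytic closed curve and, if $\kappa<\kappa_*$, an atom at the origin, such that*
$$
\|\nabla V_\varepsilon+\nabla W*\tilde\rho\|_{L^\infty(\tilde\rho)}+\mathcal F_\varepsilon(\tilde\rho)-\min\mathcal F_\varepsilon\le\varepsilon^{c/\sqrt\varepsilon}.
$$

The first sentence is proved in Appendix A. Assumption 2.2 is in force throughout Sections 3–5.

## 3. An almost stationary ring and the lower bound

This section solves the equilibrium equations for the first $c\varepsilon^{-1/2}$ Fourier modes. Convexity then shows that the ground state is extremely close to the resulting ring, which forces it to have many support points.

### 3.1. Preparatory estimates

For a Laurent series, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. Let $T$ be large, and let $\alpha$ be an even polynomial with $\alpha(0)=0$ and $\|\alpha\|\le1$. For a complex measure $\nu$ on $|\zeta|=1$, with total variation $|\nu|$ and Fourier coefficients $\hat\nu_j$, define
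$$
Z(\zeta)=\sqrt r\,\zeta\Big(1+\alpha\Big(\frac1{T\zeta}\Big)\Big),\qquad L^\nu(z,\eta)=\int e^{zZ(1/\zeta)+\eta Z(\zeta)}d\nu,
$$
$$
f^\nu(\xi)=\int e^{rT\xi/\zeta}d\nu=\sum_{j\ge0}\hat\nu_j\frac{(rT\xi)^j}{j!}. \tag{3.1}
$$
If $\alpha$ is real, then $Z(1/\zeta)=\overline{Z(\zeta)}$ on the circle, and $L^\nu$ is the function $L$ of the measure $Z_\#(e^{|Z|^2}\nu)$. We use the scaled variables and the integration operator
$$
z=\sqrt r\,T\xi,\qquad \eta=\frac v{\sqrt r\,T},\qquad Q=z\eta=\xi v,\qquad \mathsf Jf(\xi)=r\int_0^\xi f .
$$
Define $\gamma_n^T(\xi,v)$ by
$$
\exp\Big(vw+r\xi\frac{\alpha(w)}w+vw\,\alpha\Big(\frac1{T^2w}\Big)\Big)=\sum_{n\in\mathbb Z}\gamma_n^Tw^n .
$$
Since the weight $\max(1,T^{-2n})$ is submultiplicative,
$$
\sum_{n\ge0}|\gamma_n^T|+\sum_{n\ge1}T^{2n}|\gamma_{-n}^T|\le e^{2|v|+|\xi|}. \tag{3.2}
$$

**Lemma 3.1 (Volterra representation).** *Let $f=f^\nu$. For bounded $\xi$ and $v$,*
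$$
L^\nu=\sum_{n\ge0}\gamma_n^T\,\mathsf J^nf(\xi)+\sum_{n\ge1}\gamma_{-n}^Tr^{-n}f^{(n)}(\xi)+O(|\nu|/T). \tag{3.3}
$$
*Both (3.2) and (3.3) remain true when $\xi,v$ lie in a commutative Banach algebra. If $t$ and $|\nu|$ are bounded, and $f$ is bounded on $D_{t+1/T}$, all uniformly in $T$, then the second sum is $O(1/T)$ for $|\xi|\le t$.*

*Proof.* With $w=\zeta/T$, the integrand of $L^\nu$ is $e^{r\xi/w}\sum\gamma_n^Tw^n$. For $n\ge1$,
$$
\int w^{-n}e^{r\xi/w}d\nu=r^{-n}f^{(n)}(\xi),\qquad \int w^ne^{r\xi/w}d\nu=\mathsf J^nf(\xi)+\sum_{j<n}\frac{(r\xi)^j}{j!}\int w^{n-j}d\nu .
$$
The last sum has norm at most $e^{|\xi|}|\nu|/T$, which proves (3.3).

For the final assertion, use Cauchy's estimate $|f^{(n)}|\le Cn!\,T^n$ when $n\le rT/2$. For larger $n$, use the bound $|f^{(n)}|\le|\nu|T^ne^{Tt}$ from (3.1). Then sum with (3.2). ∎

### 3.2. Construction of the ring

We tie $T$ to $\varepsilon$ by
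$$
\varepsilon T^2=4\beta,\qquad N=\lfloor rT/4\rfloor,
$$
where $\beta>0$ is a small constant fixed in the next proposition.

**Proposition 3.2 (Almost stationary ring).** *There is $\beta>0$ with the following property. For small $\varepsilon$, one can choose $r_\varepsilon\to r$, a real $\alpha$ as above, a measure $\tilde\nu$, and numbers $\tilde m\to m$, $\tilde\ell\to\ell$ such that, with $r_\varepsilon$ in place of $r$ in Section 3.1,*
$$
\tilde\rho=\tilde m\,\delta_0+Z_\#(e^{|Z|^2}\tilde\nu)
$$
*is a probability measure and $|\tilde u|+|\nabla\tilde u|\le CT^{-N}$ on its support. Here $\tilde m=0$ if $m=0$. The density of $\tilde\nu$ with respect to normalized arc length is a trigonometric polynomial that tends uniformly to $\mu$. The function $\tilde f=f^{\tilde\nu}$ satisfies $\|\tilde f\|\le2$.*

*Proof.* We let $r$ vary near its given value, keeping $N$ fixed, and treat $k$ as an unknown. An implicit function theorem, uniform in $T$, removes the low Fourier modes of the residual. We then adjust $r$ to restore $k$.

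*The equations.* The unknowns are $m,\ell,k$ and even polynomials $\alpha,f$ of degree at most $N$, with $\alpha(0)=0$ and norm $\|\cdot\|$. Let $\nu$ have density
$$
f_0+\sum_{j\ge2}f_j\,j!\,(rT)^{-j}(\zeta^j+\zeta^{-j}),
$$
so that $f^\nu=f$. Form $F$ from $L^\nu$ by (2.3). Let $a(w)$ and $b(w)$ be the values of $F$ and $\eta\partial_\eta F$ at $(z,\eta)=(Z(Tw),Z(1/(Tw)))$, that is, at
$$
\xi=w\big(1+\alpha(T^{-2}/w)\big),\qquad v=r(1+\alpha(w))/w. \tag{3.4}
$$
These are even Laurent series. We impose $a_j=b_j=0$ for $0\le j\le N$, together with the mass condition $m+\int e^{Z(\zeta)Z(1/\zeta)}d\nu=1$. We add the equation $m=0$ if $r<r_*$, and the equation $F(0,0)=0$ if $r>r_*$.

*Uniform bounds.* In the Wiener algebra of $|w|=1$, we have $\|\xi\|\le1+T^{-4}$ and $\|v\|\le2$. Hence $\|\mathsf J^nf(\xi)\|\le C\|f\|$ and $\|f^{(n)}(\xi)\|\le CN^n\|f\|$. Lemma 3.1, with Cauchy's estimate in $v$, gives $\|a\|+\|b\|\le C$. The equations thus define a holomorphic map of the unknowns and $\beta$. It is bounded, independently of $T$, on the unit ball about the isotropic solution $\alpha=0$, $f=\mu$, $\beta=0$.

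*Linearization.* At that solution the derivative preserves the index $j$. For $j=0$ it is the invertible linear system that determines (2.6). For $j\ge2$ it sends $(f_j,\alpha_j)$ to $(a_j,b_j/r)$ by the matrix
$$
\begin{pmatrix}\phi_j&d_j\phi_{j-1}\\ \phi_j'&d_j\phi_{j-1}'+rF_0''\end{pmatrix}\Bigg|_{Q=r},\qquad d_j=\frac{\mu r^j}{(j-1)!}.
$$
Indeed, apart from negative modes, the variation of $L^\nu$ is $\xi^j(f_j\phi_j+\alpha_jd_j\phi_{j-1})$, and that of $Q$ is $r\alpha_jw^j$.

The ratio of the $n$th coefficients of $\phi_{j-1}$ and $\phi_j$ is $(j+n)/j$, which increases with $n$. Hence $\phi_{j-1}/\phi_j$ increases on $(0,\infty)$, and the determinant is at least $rF_0''(r)>0$. The entries are bounded, so the inverse is bounded uniformly in $j$.

The implicit function theorem now gives a solution for a fixed small $\beta$ and all large $T$. It is real, continuous in $r$, and satisfies $\|\alpha\|\le1$ and $\|f\|\le2$.

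On $|\zeta|=1$ we have $Z=\sqrt r\,\zeta+O(T^{-2})$, and the density of $\nu$ is $f_0+O(T^{-2})$. The equations of index $0$ then show that $(m,f_0,k,\ell)$ is within $O(T^{-2})$ of (2.6). By Proposition 2.1(3) and the intermediate value theorem, some $r_\varepsilon\to r$ gives $k=\kappa/2$.

*The residual.* Let $\|\cdot\|_*$ be the Wiener norm on the circle $\zeta=Tw=e^{i\vartheta}$, where $a$ is real. The equations and the bound $\|a\|+\|b\|\le C$ show that $a$, $\partial_\vartheta a$, and the part of $b$ with nonnegative indices have $\|\cdot\|_*$-norm $O(T^{-N})$. The chain rule gives
$$
\partial_\vartheta a=2\operatorname{Re}\big(i\,\bar b\,\zeta Z'/Z\big),\qquad \|\zeta Z'/Z-1\|_*=O(T^{-2}).
$$
Thus $\|\operatorname{Im}b\|_*\le CT^{-N}+CT^{-2}\|b\|_*$. A series with only negative indices has the same norm as its imaginary part, so $\|b\|_*=O(T^{-N})$. This bounds $\tilde u$ and $\nabla\tilde u$ on the curve. If $m>0$, both vanish at the origin, by the last equation and evenness. ∎

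From now on, objects that depend on $\varepsilon$ are formed with $r_\varepsilon$. Since $r_\varepsilon\to r$, this does not affect any limit.

### 3.3. Comparison with the ground state

**Lemma 3.3 (Projection onto the ring).** *We have $\mathcal F_\varepsilon(\tilde\rho)-\mathcal F_\varepsilon(\rho_\varepsilon)\le CT^{-N}$. As $\varepsilon\to0$, $m_\varepsilon\to m$, $\ell_\varepsilon\to\ell$, and the nonzero support points of $\rho_\varepsilon$ approach the circle $|z|^2=r$ uniformly. There are positive measures $\nu_\varepsilon$ on the unit circle, with at most $K_\varepsilon$ support points and mass tending to $\mu$, such that:*

1. *$L_\varepsilon-L^{\nu_\varepsilon}\to0$ uniformly on $|z|+|\eta|\le AT$, for every fixed $A$.*
2. *$f_\varepsilon:=f^{\nu_\varepsilon}$ satisfies $f_\varepsilon-\tilde f\to0$ uniformly on a fixed disc $\overline{D_{t_0}}$, with $0<t_0<\frac13$.*

*Proof.* The functions $\tilde u$ converge in $C^2_{\rm loc}$ to $u_0=e^{-|z|^2}F_0(|z|^2)$ and are uniformly coercive. The curve $Z$ is a radial graph that is $C^1$-close to the circle. Propositions 2.1 and 3.2 therefore give $\tilde u\ge c\,d^2-CT^{-N}$, where $d$ is the distance to $\operatorname{supp}\tilde\rho$. Applying (2.2) to $\tilde\rho$ and $\rho_\varepsilon$ gives the energy bound and
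$$
\int d^2\,d\rho_\varepsilon+\|\rho_\varepsilon-\tilde\rho\|_W^2\le CT^{-N}. \tag{3.5}
$$
Consequently $\ell_\varepsilon\to\ell$ and $u_\varepsilon\to u_0$ in $C^2_{\rm loc}$, so the zeros of $u_\varepsilon$ approach those of $u_0$. If $m>0$, then $u_\varepsilon$ is even and strictly convex near the origin, which is therefore the only support point there. Hence $m_\varepsilon\to m$.

Project $e^{-|p|^2}\rho_\varepsilon|_{p\ne0}$ radially onto the curve and pull it back by $Z$. This defines $\nu_\varepsilon$. By (3.5), the error in (1) is at most $CTe^{AT}T^{-N/2}$, which tends to zero.

By (2.1) and (3.5), the $j$th Taylor coefficient of $m_\varepsilon+L_\varepsilon(z,0)-\tilde m-L^{\tilde\nu}(z,0)$ is $O(T^{-N/2})$. It is also at most $2/j!$, since both supports lie in the unit disc. Use the first bound for $j\le N/4$ and the second for $j>N/4$. For small $t_0$, this shows that the function tends to zero on $|z|\le t_0T$.

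Now apply (3.3) to $\nu_\varepsilon-\tilde\nu$ with $v=0$. There are no negative indices, $\gamma_0^T=1$, and $\sum_{n\ge1}|\gamma_n^T|\le e^{t_0}-1<\frac12$ on $\overline{D_{t_0}}$. This proves (2). ∎

Since $T^{-N}\le\varepsilon^{c/\sqrt\varepsilon}$, Proposition 3.2 and Lemma 3.3 prove Theorem 2.3(2).

**Corollary 3.4 (Lower bound).** *For small $\varepsilon$, $K_\varepsilon\ge c\,\varepsilon^{-1/2}$.*

*Proof.* The functions $f_\varepsilon$ are uniformly bounded on $\overline{D_{t_0}}$. By (3.1), the Fourier coefficients of $\nu_\varepsilon$ satisfy $|\hat\nu_j|\le Cj!\,(r_\varepsilon t_0T)^{-j}$. For $n=\lfloor rt_0T/4\rfloor$ we obtain $\sum_{j=1}^n|\hat\nu_j|=O(1/T)$, whereas $\hat\nu_0\to\mu>0$. The Toeplitz matrix $(\hat\nu_{i-j})_{i,j=0}^n$ is thus positive definite. No nonzero polynomial of degree at most $n$ vanishes on $\operatorname{supp}\nu_\varepsilon$, so $K_\varepsilon>n$. ∎

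## 4. The limit problem

Letting $T\to\infty$ in (3.3) leads to a free-boundary problem in the variables $(\xi,Q)$. We show that a solution on a finite disc is bounded and that no solution exists on the whole plane. Section 5 will show that a ground state with too many support points contradicts these two facts.

### 4.1. Profiles and their continuation

Fix an even power series $\alpha$ with $\alpha(0)=0$ and $\|\alpha\|\le1$. For $f$ holomorphic on $D_\tau$, where $0<\tau\le\infty$, define
$$
\begin{gathered}
\sum_{n\ge0}\gamma_nw^n=\exp\Big(\frac{Qw}\xi+r\xi\frac{\alpha(w)}w\Big),\qquad L(\xi,Q)=\sum_{n\ge0}\gamma_n\mathsf J^nf(\xi),\\
F=m+L-Pe^Q,\qquad P=\ell-kQ-\beta r\xi^2 .
\end{gathered} \tag{4.1}
$$
A subscript $Q$ denotes differentiation at fixed $\xi$. Thus $L_Q=\xi^{-1}\sum\gamma_n\mathsf J^{n+1}f$.

We call $f$ a **profile** on $D_\tau$ if $f(0)=\mu$ and
$$
F=F_Q=0\quad\text{at }(\xi,q(\xi))\text{ for small }\xi,\qquad q:=r(1+\alpha).
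$$
In this section $f$ is a profile, and constants may depend on it. Put
$$
M(t)=\max\Big(e,\max_{|\xi|\le t}|f|\Big),\qquad y(t)=\log M(t).
$$

Write $e^{r\xi\alpha(w)/w}=\sum e_n(\xi)w^n$ and $B(s)=\sum e_n(\xi)(\mathsf J^nf)(s\xi)$. Summing the powers of $Qw/\xi$ in (4.1) gives
$$
L=B(1)+\int_0^1B(1-x^2)\,\omega I_1(\omega x)\,dx,\qquad L_Q=2r\int_0^1B(1-x^2)\,xI_0(\omega x)\,dx. \tag{4.2}
$$
Here $B(0)=\mu$, and $|B(s)|\le CM(|s\xi|)$ for $|s|\le1$ and bounded $\xi$. In particular, $F$ is holomorphic on $D_\tau\times\mathbb C$ and $F(0,\cdot)=F_0$. Wherever $F=F_Q=0$, we have
$$
m+L=Pe^Q,\qquad L_Q=(P-k)e^Q,\qquad ke^Q=m+L-L_Q. \tag{4.3}
$$

**Lemma 4.1 (Trapping of critical points).** *Let $X$ be a connected subset of $\{F_Q=0,\ |\xi|\le\bar t\}$ that contains $(0,r)$. There are $\theta,Q_0>0$, depending on $\bar t$ but not on $X$, such that no $(\xi,Q)\in X$ has both of the following properties:*

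1. *$Q$ is regular and $|Q|\ge Q_0$.*
2. *$|L_Q(\xi',Q')-\mu\phi'(Q')|\le\theta|\omega|^{-3/2}e^\sigma$ for all $(\xi',Q')\in X$ with $|Q'-Q|\le1$.*

*Proof.* Suppose that both hold, with $\theta$ small and $Q_0$ large. By (2.4) and (2.5), the ratio $L_Q(\xi',Q')/L_Q(\xi,Q)$ is close to $1$ at the points in (2). The corresponding ratio of the values of $P-k$ is also close to $1$. Since $L_Q=(P-k)e^Q$ on $X$, so is $e^{Q'-Q}$. This excludes $|Q'-Q|=1$. Connectedness then gives $|r-Q|<1$, contradicting (1). ∎

**Lemma 4.2 (Continuation of the free boundary).** *The function $q$ extends holomorphically to $D_\tau$, and $F=F_Q=0$ on its graph. If $\tau<\infty$ and $M(s)\le C(\tau-s)^{-1/8}$, then $q$ is bounded.*

*Proof.* Let $t\le\tau$ be finite, with $M(s)\le C(t-s)^{-1/8}$ for $s<t$. This condition is automatic when $t<\tau$. For $|\xi|<t$ we have $|B(s)|\le C(1-|s|)^{-1/8}$, so Cauchy's estimates give $|B^{(j)}(1-x^2)|\le Cx^{-2j-1/4}$. Two integrations by parts in (4.2) yield
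$$
L_Q-\mu\phi'(Q)=\frac{4r}{\omega^2}\Big(B'(0)I_2(\omega)+2\int_0^1B''(1-x^2)\,x^3I_2(\omega x)\,dx\Big)=O(|\omega|^{-7/4}e^\sigma).
$$
By Lemma 4.1, a connected subset of $\{F_Q=0,\ |\xi|<t\}$ through $(0,r)$ cannot meet a large circle $|\omega|=\pi(j+\frac34)$. So $Q$ is bounded on it.

Apply this to the irreducible component of $\{F=F_Q=0,\ |\xi|<t\}$ that contains the germ of the graph of $q$. Its projection to $D_t$ is proper, hence a finite branched covering. By Assumption 2.2, the fiber over $0$ is $\{r\}$. Near $(0,r)$ the set $\{F_Q=0\}$ is a graph, because $F_0''(r)\ne0$. The covering therefore has one sheet, and both assertions follow. ∎

### 4.2. Boundedness on a finite disc

**Lemma 4.3 (Pointwise estimates).** *Let $\tau<\infty$ and $|\xi|=t<\tau$. Evaluate $\omega$ and $\sigma$ at $q=q(\xi)$, and put $\langle q\rangle=2+|q|$. Then, for every $\theta>0$,*
$$
\sigma\le C\big(y(t)+\log\langle q\rangle\big),\qquad |q|\le C_\theta\,y(t)^2\ \text{ if }|\arg q|\le\pi-\theta,\qquad \operatorname{Re}q\le Cy(t). \tag{4.4}
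$$
*For $0<s_0<\tau/2\le t$,*
$$
|f(\xi)|\le C_{s_0}\Big(\langle q\rangle\int_0^{s_0}M(t-s)\,e^{\sigma\sqrt{s/t}}\,ds+\langle q\rangle^8\Big). \tag{4.5}
$$

*Proof.* We may assume $t\ge\tau/2$. Put
$$
S=\int_0^{0.9}M(t-tx^2)\,e^{\sigma x}x\,dx,\qquad\text{so that}\qquad \frac{c\,e^{0.9\sigma}}{1+\sigma}\le S\le M(t)e^{0.9\sigma}.
$$
Split the integrals in (4.2) at $x=0.9$. On $[0.9,1]$, the function $B(1-x^2)$ and its derivatives are bounded independently of $t$. Integrating by parts twice on that interval gives, for large $|q|$,
$$
|L_Q(\xi',Q')-\mu\phi'(Q')|\le C\big(S+|\omega|^{-5/2}e^\sigma\big)\qquad(|\xi'|\le t,\ |Q'-q|\le1).
$$
Lemma 4.1, applied to the graph of $q$ over $\overline{D_t}$, now shows that
$$
e^\sigma\le C\langle q\rangle^{3/4}S. \tag{4.6}
$$
The cases it leaves out, $\sigma<1$ and $q$ bounded, are trivial.

The first bound in (4.4) follows from (4.6) and the upper bound on $S$. The second follows because $\sigma\ge c_\theta|q|^{1/2}$ in that sector. For the third, (4.2) and (4.3) give $|e^q|\le C\langle q\rangle M(t)e^\sigma$, and the second bound applies when $\operatorname{Re}q\ge0$.

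The same splitting, with (2.4) and (4.6), gives
$$
|L-f(\xi)|+|L_Q|\le C\langle q\rangle S+C\langle q\rangle^{1/4}e^\sigma\le C\langle q\rangle S .
$$
Here we also used $|B(1)-f(\xi)|\le C\int_0^tM\le CS$. By (4.3), $|m+L|\le2|L_Q|$ unless $|P|<2k$, in which case $q$ and $m+L$ are bounded. Hence $|f(\xi)|\le C\langle q\rangle S$.

Finally, the part of $S$ with $tx^2\ge s_0$ is at most $C_{s_0}e^{0.9\sigma}$. By (4.6) and Young's inequality, this is at most $S/2+C_{s_0}\langle q\rangle^7$. Substituting $s=tx^2$ in the other part proves (4.5). ∎

**Theorem 4.4 (Boundedness).** *If $\tau<\infty$, then $f$ and $q$ are bounded on $D_\tau$.*

*Proof.* We first show that $f$ grows at most polynomially at the boundary. We then lower the exponent until Lemma 4.2 applies.

*Polynomial growth.* Suppose that $y(t)/\log\frac{3\tau}{\tau-t}$ is unbounded. For $t_1<\tau$, let $Y$ be the maximum of $y(t)/\log\frac{3\tau}{t_1-t}$ on $[0,t_1)$, attained at $t=t_1-h$. As $t_1\to\tau$, we have $Y\to\infty$, and therefore $t\to\tau$ and $h\to0$. Moreover,
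$$
M(t)=(3\tau/h)^Y,\qquad M(t-s)\le M(t)(1+s/h)^{-Y}.
$$
Choose $\xi$ with $|\xi|=t$ and $|f(\xi)|=M(t)$.

Consider the circle $\xi'=\frac{t_1\xi}{2t}(1+e^{i\varphi})$, $|\varphi|\le\pi$, on which $t_1-|\xi'|\ge c\varphi^2$. By (4.4), the positive part of $\operatorname{Re}q(\xi')/Y$ is at most $C\log(C/|\varphi|)$. It tends to zero for each $\varphi\ne0$, because $q$ is locally bounded. Its mean thus tends to zero by dominated convergence. Since $q$ is bounded at the center, the mean of $|\operatorname{Re}q|$ is $o(Y)$. The point $\xi$ lies inside the circle at distance $h$ from it, so the Schwarz integral formula gives
$$
\langle q(\xi)\rangle=o(Y/h).
$$
Hence $\sigma^2=o(Y/h)$. By (4.4), we also have $\sigma\le C_1Y\log(1/h)$.

For a small fixed $s_0$, these two bounds imply
$$
\sigma\sqrt{s/t}\le1+\tfrac Y2\log(1+s/h)\qquad(0\le s\le s_0).
$$
For $s\le h$ this follows from the first bound. For $h\le s\le\sqrt h$, the second makes the left side $o(Y)$. For $\sqrt h\le s\le s_0$, it suffices that $C_1\sqrt{s_0/t}\le\frac14$. Now (4.5) gives
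$$
M(t)\le C\langle q\rangle M(t)\,h/Y+C\langle q\rangle^8\le o(M(t))+C(Y/h)^8 .
$$
This contradicts $M(t)=(3\tau/h)^Y$.

*Lowering the exponent.* We now know that $M(t)\le Ch^{-Y}$ for a fixed $Y$, where $h=\tau-t$. Fix a small $\theta>0$. By (4.4), the function $C_\theta\log^2(3\tau/h)-q$ maps $D_{t+h/2}$ into the sector $|\arg|<\theta$, for a suitable $C_\theta$. Its power of exponent $\pi/(2\theta)$ has positive real part. At radius $t$, that power is therefore at most $C/h$ times its modulus at the origin. Thus $|q|\le C_\theta h^{-\theta}$ on $|\xi|=t$.

By (4.4), $\sigma\le C\log(3\tau/h)$, so $e^{\sigma\sqrt{s_0/t}}\le Ch^{-\theta}$ for small $s_0$. Then (4.5) gives $M(t)\le C_\theta h^{-\max(Y-1,0)-8\theta}$. After finitely many repetitions, $M(t)\le Ch^{-1/8}$. Lemma 4.2 shows that $q$ is bounded, and (4.5) then shows that $f$ is bounded. ∎

### 4.3. Nonexistence of entire profiles

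We use a theorem of Wiman [15]. For a transcendental entire function $q$, one has $\max_{|\xi|=t}\operatorname{Re}q\sim\max_{|\xi|=t}|q|$ as $t\to\infty$ outside a set of finite logarithmic measure. The same relation is elementary for nonconstant polynomials.

**Theorem 4.5 (No entire profile).** *There is no profile on $\mathbb C$.*

*Proof.* Suppose that $\tau=\infty$. Then $q$ is entire and even. We rule out in turn that it is constant, transcendental, or a nonconstant polynomial.

*Constant $q$.* In this case $\alpha=0$, and the coefficient of $\xi^2$ in $F$ is $f_2\phi_2(Q)+\beta re^Q$. It has a double zero at $r$, so $\phi_2'(r)=\phi_2(r)$. But $\phi_2'(r)=\frac r3\phi_3(r)<\phi_2(r)$. This is where the anisotropy $\beta\ne0$ enters.

*Choice of radii.* We now have $A(t):=\max_{|\xi|=t}|q|\ge ct^2$. On the graph of $q$, for $|\xi|=t\ge1$ and $\lambda\ge1$,
$$
\sum_{n\ge1}|\gamma_n|\lambda^{-n}\le\exp\Big(\frac{A(t)/t+t}\lambda\Big)-1. \tag{4.7}
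$$
Also, if $|g(\xi')|\le e^{-\lambda(t-|\xi'|)}$ on the segment $[0,\xi]$, then $|\mathsf J^ng(\xi)|\le\lambda^{-n}$. Taking $\lambda=1+\sqrt A/t$ shows that a function bounded by $1$ contributes at most $e^{2t+2\sqrt A}$ to each of the series for $L$ and $L_Q$. By (4.3),
$$
y(t)\ge\max_{|\xi|=t}\operatorname{Re}q-O\big(\sqrt{A(t)}\big).
$$
Put $\Psi=A/2$ if $q$ is transcendental. If $q$ is a polynomial with $A(t)\sim a_*t^p$, put $\Psi=a_*t^p/2$. By Wiman's theorem, $y-\Psi$ is unbounded above. Hence there is a sequence $t\to\infty$ with
$$
M(t)\ge e^{\Psi(t)},\qquad M(s)\le M(t)e^{\Psi(s)-\Psi(t)}\quad(s\le t). \tag{4.8}
$$
For these $t$, choose $\xi$ with $|\xi|=t$ and $|f(\xi)|=M(t)$.

*Transcendental $q$.* The function $A(s)/s^{20}$ is eventually increasing. With $\lambda=5A(t)/t$, (4.8) therefore gives
$$
M(s)\le M(t)\big(e^{-\lambda(t-s)}+e^{-A(t)/4}\big)\qquad(s\le t).
$$
By (4.7), $|L-f(\xi)|\le(e^{1/5}-1+o(1))M(t)$ and $L_Q=o(M(t))$ at $(\xi,q(\xi))$. Thus $|m+L|\ge M(t)/2$, and (4.3) forces $P\to k$. It follows that $|q(\xi)|\le Ct^2$ and $M(t)\le2|Pe^q|\le e^{Ct^2}$. This contradicts (4.8).

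*Polynomial $q$.* Here $p\ge2$. The polynomial $P(\xi,q(\xi))-k$ is not identically zero, since its value at $0$ is $\mu\phi'(r)e^{-r}$. By (4.3), $|m+L|\le C|L_Q|$ on the graph for large $|\xi|$.

Set $\xi_s=\xi(1+s/t^p)$ and $g_t(s)=f(\xi_s)/f(\xi)$ for $-t^p\le s\le0$, and extend $g_t$ by zero. By (4.8), $|g_t(s)|\le e^{a_*s/2}$. The operator $\mathsf Ig(s)=\int_{-\infty}^sg$ is bounded on the corresponding weighted $L^\infty$ space. In these variables $\mathsf J$ acts as $w_t\mathsf I$, where $w_t=r\xi/t^p\to0$.

Pass to a subsequence along which $g_t$ has a weak-$*$ limit $g$ and $(rq(\xi)+r^2\alpha_2\xi^2)/t^p$ has a limit $b_*$. For fixed $s$, with $\gamma_n$ evaluated at $(\xi_s,q(\xi_s))$,
$$
\sum_n\gamma_nw_t^nX^n\to e^{b_*X}\qquad\text{locally uniformly in }X\in\mathbb C .
$$
Hence $L_Q/f(\xi)\to0$ at that point, and so $L/f(\xi)\to0$. Since $\mathsf I^ng_t\to\mathsf I^ng$ pointwise for $n\ge1$, this says that
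$$
g_t(s)\to-\sum_{n\ge1}\frac{b_*^n}{n!}\mathsf I^ng(s)\qquad\text{for every }s\le0 .
$$
Thus $e^{b_*\mathsf I}g=0$, and so $g=0$. The last display then gives $g_t(0)\to0$, whereas $g_t(0)=1$. ∎

## 5. Finite support and the upper bound

**Theorem 5.1 (Upper bound).** *For small $\varepsilon>0$, $K_\varepsilon\le C\varepsilon^{-1/2}$.*

*Proof.* Each support point gives a double zero of a critical value of $F_\varepsilon$. Too many zeros make this critical value so small that the free-boundary equations hold up to the circle where $f_\varepsilon$ first becomes large. This will contradict Theorem 4.4.

Suppose that $K_\varepsilon/T\to\infty$ along a sequence $\varepsilon\to0$, where $K_\varepsilon=\infty$ is allowed. Put $K=\min(K_\varepsilon-1,\lfloor T^2\rfloor)$. Then $K/T\to\infty$.

*Passage to a profile.* For each integer $\Lambda\ge3$, let $t_\varepsilon(\Lambda)\in[t_0,\infty]$ be the radius of the largest disc about $0$ on which $|f_\varepsilon|\le\Lambda$. After passing to a subsequence, the coefficients of $\alpha$ converge and each $t_\varepsilon(\Lambda)$ has a limit $t(\Lambda)$. We may also assume that $f_\varepsilon\to f$ locally uniformly on $D_\tau$, where $\tau=\sup_\Lambda t(\Lambda)$.

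By Lemmas 3.1 and 3.3, $F_\varepsilon$ converges to the function $F$ of (4.1), locally uniformly in $(\xi,Q)\in(D_\tau\setminus\{0\})\times\mathbb C$. For $0<|\xi|<t_0$, the function (2.3) of $\tilde\rho$ has the same limit.

The residuals $a(w),b(w)$ from Proposition 3.2 tend to zero on $|w|=t_0/2$. Indeed, their coefficients of index $0,\dots,N$ vanish, their norms on $|w|=1$ are bounded, and their negative parts have norm $O(T^{-N})$ on $|w|=1/T$. By (3.4), $f$ is a profile. Theorems 4.5 and 4.4 show that $\tau<\infty$ and that $f,q$ are bounded.

*An exponentially small critical value.* Fix a small disc about $r$, and let $T'=\theta T$ with $\theta$ small. For $Q$ in that disc,
$$
|F_\varepsilon(z,Q/z)-F_0(Q)|\le C\theta+o(1)
$$
on $|z|=T'$, by the convergence just proved. The symmetry in $z$ and $\eta$ gives the same bound on $|z|=1/T'$. The maximum principle extends it to the annulus in between.

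By Rouché's theorem, $Q\mapsto F_\varepsilon(z,Q/z)$ has exactly one critical point near $r$. The critical value $E_\varepsilon(z)$ is holomorphic and uniformly bounded on the annulus. At a support point $p\ne0$, the function $F_\varepsilon$ and its first derivatives vanish at $(p,\bar p)$. The critical point is then $|p|^2$, and $E_\varepsilon(p)=E_\varepsilon'(p)=0$.

Choose $K$ such points $p_j$. The holomorphic function $z^KE_\varepsilon(z)/\prod_j(z-p_j)^2$ is bounded by $(C/T')^K$ on both boundary circles, hence on the annulus. Therefore
$$
|E_\varepsilon(z)|\le(C|z|/T')^K\qquad(1\le|z|\le T').
$$
In particular, $|E_\varepsilon|\le e^{-K}$ on a fixed small annulus in the variable $\xi$.

Let $\Sigma\subset D_\tau$ consist of $0$ and the zeros of $F_{QQ}(\xi,q(\xi))$. It is discrete, because $F_0''(r)>0$. Over compact subsets of $D_\tau\setminus\Sigma$, the function $F_\varepsilon(\xi,\cdot)$ has a unique critical point near $q(\xi)$. This continues $E_\varepsilon$ as a uniformly bounded holomorphic function. The three-circle theorem, applied along chains of discs, gives
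$$
|E_\varepsilon|\le e^{-cK}\quad\text{on each compact subset of }D_\tau\setminus\Sigma, \tag{5.1}
$$
with $c$ depending on the subset.

*Convergence at the boundary.* Fix $\Lambda>\sup|f|$. Locally uniform convergence implies $t_\varepsilon:=t_\varepsilon(\Lambda)\to\tau$. Choose $\xi_\varepsilon$ with
$$
|\xi_\varepsilon|=t_\varepsilon,\qquad |f_\varepsilon(\xi_\varepsilon)|=\Lambda,
$$
and assume that $\xi_\varepsilon\to\xi_0$.

By (3.1), $f_\varepsilon$ differs by $o(1)$ on $D_{\tau+1}$ from a polynomial of degree at most $CT$. When the radius increases from $t_\varepsilon$ to $t_\varepsilon+2/T$, the maximum modulus of such a polynomial grows by at most the factor $(1+2/(t_\varepsilon T))^{CT}$. Thus $f_\varepsilon$ is uniformly bounded on $D_{t_\varepsilon+2/T}$.

The function $H=F-f$ involves only integrals of $f$. It therefore extends continuously to $|\xi|=\tau$ and remains entire in $Q$. Lemmas 3.1 and 3.3 and dominated convergence give
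$$
F_\varepsilon(\xi_\varepsilon',\cdot)-f_\varepsilon(\xi_\varepsilon')\to H(\xi',\cdot)\quad\text{locally uniformly}, \tag{5.2}
$$
whenever $\xi_\varepsilon'\to\xi'\ne0$ and $|\xi_\varepsilon'|\le t_\varepsilon+1/T$.

The function $H_Q(\xi_0,\cdot)=L_Q-(P-k)e^Q$ is not identically zero, since $L_Q$ has order at most $\frac12$ in $Q$. The cluster set of $q$ at $\xi_0$ is a compact connected subset of its zeros, hence a single point $q_0$. Since $f(\xi)=-H(\xi,q(\xi))$,
$$
|H(\xi_0,q_0)|\le\sup|f|<\Lambda. \tag{5.3}
$$

*The contradiction.* Choose a closed disc $U$ about $q_0$ that contains no other zero of $H_Q(\xi_0,\cdot)$. Consider $\xi$ in a small fixed neighborhood of $\xi_0$, with $|\xi|\le t_\varepsilon+1/T$. By (5.2), $F_\varepsilon(\xi,\cdot)$ has no critical point on $\partial U$ and a fixed number of them in $U$, counted with multiplicity. The product $\Pi_\varepsilon(\xi)$ of these critical values is holomorphic and uniformly bounded.

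Fix a small $\theta'>0$ with $(1-\theta')\xi_0\notin\Sigma$. Near that point $E_\varepsilon$ is one of the factors, so (5.1) gives $|\Pi_\varepsilon|\le Ce^{-cK}$ there. Apply the three-circle theorem in the disc with center $(1-\theta')\xi_\varepsilon$ and radius $\theta't_\varepsilon+1/T$. Since $\xi_\varepsilon$ is at distance $1/T$ from its boundary,
$$
|\Pi_\varepsilon(\xi_\varepsilon)|\le Ce^{-cK/T}\to0 .
$$
Hence $F_\varepsilon(\xi_\varepsilon,Q_\varepsilon)\to0$ for some critical points $Q_\varepsilon\in U$. By (5.2), $Q_\varepsilon\to q_0$ and $f_\varepsilon(\xi_\varepsilon)\to-H(\xi_0,q_0)$. Since $|f_\varepsilon(\xi_\varepsilon)|=\Lambda$, this contradicts (5.3). ∎

Together with Section 3 and Appendix A, this proves Theorem 2.3.

**Corollary 5.2 (Stationary measures near the ring).** *Let $\kappa\in(\kappa_*,2)$. There is $\theta>0$ such that, for $0<\varepsilon<\theta$, every stationary measure $\rho$ of $\mathcal F_\varepsilon$ with $W_\infty(\rho,\rho_0)<\theta$ has finite support.*

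*Proof.* For small $\theta$, the potential $u$ of $\rho$ is uniformly coercive and locally $C^2$-close to $u_0$. In a fixed thin annulus about the ring, its restriction to each ray has exactly one critical point. This point is nondegenerate and minimizes $u$ on the ray. These points form an analytic closed curve that contains $\operatorname{supp}\rho$.

If the support is infinite, the restriction of $u$ to the curve has infinitely many critical points and is constant. Then $u$ is minimal on $\operatorname{supp}\rho$, so $\rho=\rho_\varepsilon$. This contradicts Theorem 5.1. ∎

**Remark 5.3 (Limits of the trust-region method).** Weak accumulation points of the method in [2] are stationary. Any such point in the neighborhood of Corollary 5.2 is therefore finitely supported, even if the initial measure has no atoms. With a gradient tolerance above $\varepsilon^{c/\sqrt\varepsilon}$, however, the method started at $\tilde\rho$ stops immediately on an unbroken ring.

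## 6. Conclusions and future directions

In the range covered by Theorem 2.3, the ring of the trapped Gaussian core model does not survive any small anisotropy. An anisotropy $\varepsilon$ breaks it into a number of atoms of order $\varepsilon^{-1/2}$, although the energy gained is smaller than every power of $\varepsilon$.

The upper bound comes from a compactness argument, so its constant is not explicit, and we do not know whether $\sqrt\varepsilon\,K_\varepsilon$ converges. We have not located the countable exceptional set below $\kappa_*$. In particular, we have not checked Assumption 2.2 at the exact value $\kappa=0.32$. The lower bound and Theorem 2.3(2) do not use the condition on multiple zeros, so they hold there in any case. Weak traps with several rings, and anisotropies of order one, are not covered. The first case leads to a coupled version of (4.1), with one free boundary for each ring.

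## Appendix A. Multiple zeros of the isotropic potential

**Lemma A.1.** *The number $r$ is the only multiple zero of $F_0$ for every $r\in(0,r_*]$ and for all but countably many $r\in(r_*,1]$.*

*Proof.* *The case $r\le r_*$.* Here $m=0$ and $k<\ell\le\mu$. Put $\chi=\ell/k>r$. The Bessel product formula [14] gives $\phi(Q)=\prod_j(1+Q/s_j)$, with $0<s_1<s_2<\cdots$ and $s_2>7/r$.

At a multiple zero $Q$ we have $\mu\phi(Q)=k(\chi-Q)e^Q$. Both sides are nonzero, because $\phi(\chi)>0$. Hence $Q$ is a zero of
$$
G(Q)=(\chi-Q)\Big(\sum_j\frac1{Q+s_j}-1\Big)+1 .
$$
Since $G(r)=0$,
$$
\frac{G(Q)}{Q-r}=1-\sum_j\frac{\chi+s_j}{(r+s_j)(Q+s_j)} .
$$
Taking imaginary parts shows that all zeros of $G$ are real. Monotonicity shows that at most two lie in $(-s_1,\infty)$.

On $(-s_1,\chi)$, the zeros of $G$ are the critical points of $\phi(Q)e^{-Q}/(\chi-Q)$. This function equals $k/\mu$ at each zero of $F_0$. A second multiple zero in that interval would therefore give a third zero of $G$, by Rolle's theorem. Also $F_0>0$ on $[\chi,\infty)$.

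Any other multiple zero is thus $Q=-s$ with $s>s_1$. Since $\phi(-s)>0$, we have $s>s_2>7/r$. The two equations $F_0=F_0'=0$ give
$$
0<\phi'(-s)<\phi(-s)\le(1+s)e^{-s}.
$$
On the other hand, $Q\phi''+\phi'=r\phi$, and $\phi(-x)\ge1-rx$ on $[0,1/r]$. Hence
$$
s\,\phi(-s)^2+\frac{s^2}r\phi'(-s)^2=\int_0^s\phi(-x)^2dx\ge\frac1{3r}.
$$
It follows that $s(1+s)^3e^{-2s}\ge\frac13$, which is false for $s>7$.

*The case $r\ge r_*$.* With $\Delta$ in place of $\max(\Delta,0)$ in (2.6), $F_0$ is holomorphic in $r$ near $[r_*,1]$. Let $\mathcal Z=\{(r,Q):F_0=F_0'=0\}$.

For large $j$ and $r\in[r_*,1]$, this set avoids the circle $|\omega|=\pi(j+\frac34)$. Where $|\arg Q|\le3\pi/4$, the ratio $\mu\phi'/(m+\mu\phi)$ tends to $0$, whereas a multiple zero requires it to equal $1-k/(\ell-kQ)$. On the rest of the circle, $e^Q$ is exponentially small and (2.5) gives $F_0'\ne0$.

Fix such a $j$. The circle is also avoided for $r$ in a connected complex neighborhood of $[r_*,1]$. Every one-dimensional irreducible component of $\mathcal Z$ inside the circle projects properly onto this neighborhood, so it has a point over $r_*$. By the first case, that point is $(r_*,r_*)$. Near it, $\mathcal Z$ is the diagonal $Q=r$, because $F_0''(r_*)>0$. All other points of $\mathcal Z$ inside the circle are therefore isolated. The union over $j$ is countable. ∎
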